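# The Worst-Case Convergence Exponent of Product Adaptive Fourier Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Product AFD expands a function in the Hardy space of the polydisc $\mathbb D^d$ in a tensor product of Takenaka–Malmquist systems with greedily chosen parameters. It is known to converge, and it outperformed the Fourier series in the experiments of Gao, Qian, Temlyakov and Cao. We determine its worst-case convergence exponent for every $d\ge2$ and every smoothness $s>0$. Put $\beta=s(2s+1)/(2s+d)$, so that $\beta<s$. (i) If the best rational approximations of degree $n$ with separable denominators have $H^2$ error $O(n^{-s})$, then $m$ steps of Product AFD leave an error $O((\log m/m)^\beta)$. (ii) The exponent $\beta$ cannot be increased, even for a single function in the Hardy–Sobolev space of order $s$, whose Fourier sums with the same number of terms have error $O(m^{-s})$. (iii) Selecting the parameters separately in each variable gives the rate $O(m^{-s})$ under the hypothesis of (i). Whether the logarithm in (i) is needed remains open.

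## I. Introduction

Adaptive Fourier decomposition (AFD) replaces the monomials of a Taylor series by rational functions fitted to the signal [2]. For $a$ in the unit disc $\mathbb D$, put
$$e_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az},\qquad b_a(z)=\frac{z-a}{1-\bar az}.$$
A sequence $a_1,a_2,\dots$ generates Blaschke products $A_k$ and an orthonormal Takenaka–Malmquist (TM) system $B_k$:
$$A_0=1,\qquad A_k=b_{a_1}\cdots b_{a_k},\qquad B_k=A_{k-1}e_{a_k}.\tag{1}$$
AFD chooses $a_k$ to maximize $|\langle f,B_k\rangle|$. Taking every $a_k=0$ gives the Fourier decomposition (FD).

Qian [3] extended AFD to the polydisc in two ways. One is the pre-orthogonal greedy algorithm (Pre-OGA) for products of Szegő kernels. The other is Product AFD, which uses a tensor product of TM systems. At each step it adds one parameter in every variable so as to gain the most energy. Gao, Qian, Temlyakov and Cao [1] implemented both methods and found them superior to FD on a test function and an image. They also sharpened the error bounds for Pre-OGA and for the orthogonal greedy algorithm (OGA). For Product AFD, convergence is proved in [3], but neither paper gives a rate, and we know of no later one.

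The usual estimate for algorithms of AFD type is $M/\sqrt m$, for sums of normalized kernels whose coefficients have $\ell^1$ norm at most $M$ [4], [5]. This is also the bound given for the recent double AFD [6]. Faster rates for OGA follow from entropy estimates [7], but these need a compact dictionary, and the Szegő dictionary is not compact. Product AFD has a further difficulty: the usefulness of a parameter depends on the choices made in the other variables, including later ones.

We compare the error $E_m(f)$ after $m$ steps with the least error $\sigma_n(f)$ obtainable from any $n$ parameters per variable. Let $|f|_s=\sup_n(n+1)^s\sigma_n(f)$, and let $\|f\|_s$ be the Hardy–Sobolev norm of order $s$. Our main result is that, for $d\ge2$, $s>0$ and $m\ge2$,
$$c\,m^{-\beta}\le\sup_{\|f\|_s\le1}E_m(f)\le\sup_{|f|_s\le1}E_m(f)\le C\Big(\frac{\log m}{m}\Big)^{\beta},\qquad \beta=\frac{s(2s+1)}{2s+d}.\tag{2}$$

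Since $\beta\to\infty$ with $s$, the method does not saturate. The upper bound holds on a class containing every normalized product Szegő kernel, where FD has no uniform rate. On the Sobolev ball, however, FD has error at most $m^{-s}$, so the adaptive method can be slower by a power of $m$. For $d=2$ and $s=1$, the exponents are $1$ for FD and $3/4$ for Product AFD.

The loss arises because a component of energy $\mathsf e$ and degree $n$ may offer an initial gain of only about $\mathsf e/n^d$. The algorithm can ignore it while slightly larger gains are available elsewhere. The main work is to bound how long this lasts.

Several ingredients have earlier sources. Lemma 1 is an operator form of a Bernstein inequality for rational functions of Pekarskii's type [8], proved by a $\bar\partial$ argument in the manner of Dyn'kin [9]. Weighted Hankel forms are a classical tool in rational approximation [10]. The telescoping of log-determinants in Lemma 3 is familiar from stochastic regression [11]. Lemma 5 uses the repeated selections of double AFD [6].

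Section II describes the algorithm and the function classes. Section III proves the upper bound, and Section IV gives the examples. Section V treats a selection principle that avoids the loss, and Section VI concludes.

## II. Product AFD and the Function Classes

Unless stated otherwise, $c,C>0$ depend only on $s$, $d$ and the weakness parameter $t$. All Blaschke products are finite.

### A. Backward Shifts

Write $H^2=H^2(\mathbb D)$. We have $\langle g,e_a\rangle=\sqrt{1-|a|^2}\,g(a)$ and $|\langle e_a,e_x\rangle|^2=1-|b_a(x)|^2$.

For a Blaschke product $\Theta$, let $P_\Theta$ be the projection onto $K_\Theta=H^2\ominus\Theta H^2$. Let $T_\Theta$ be the adjoint of multiplication by $\Theta$. These generalized backward shifts are commuting contractions, and
$$\|g\|^2=\|P_\Theta g\|^2+\|T_\Theta g\|^2.$$
Since $K_\Theta=\ker T_\Theta$, every $T_A$ maps $K_\Theta$ into itself. The functions $B_1,\dots,B_k$ form an orthonormal basis of $K_{A_k}$.

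Let $\mathcal E$ be a separable Hilbert space. For $F\in H^2\otimes\mathcal E$ and $u\in H^2$, define
$$F[u]=\sum_j\overline{\hat u(j)}\,\hat F(j)\in\mathcal E,\qquad \|F\|_*=\sup_{a\in\mathbb D}\|F[e_a]\|,\qquad \rho_n(F)=\inf_{\deg\Theta\le n}\|T_\Theta F\|.$$
Then $(T_AF)[u]=F[Au]$.

### B. Product AFD

Let $f\in H^2(\mathbb D^d)$. For each variable $i$, a sequence $(a_k^i)$ defines $A_k^i$ and $B_k^i$ by (1). Put
$$S_k=P_{A_k^1}\otimes\dots\otimes P_{A_k^d},\qquad D_k=S_k-S_{k-1},\qquad E_k(f)=\|f-S_kf\|.$$
Thus $S_kf$ has $k^d$ terms.

With the earlier parameters fixed, let $\Delta_k(x)$ be the value of $\|D_kf\|^2$ for the choice $(a_k^1,\dots,a_k^d)=x$. Let $\gamma_k=\sup_{x\in\mathbb D^d}\Delta_k(x)$. *Weak Product AFD* with parameter $t\in(0,1]$ makes any choice satisfying
$$\|D_kf\|^2\ge t^2\gamma_k.\tag{3}$$
Product AFD is the case $t=1$.

For a nonempty $J\subset\{1,\dots,d\}$, let $W_J$ act as $T_{A_{k-1}^i}$ in the variables $i\in J$ and as $P_{A_{k-1}^i}$ in the others. Expanding the tensor products gives
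$$\|g-S_{k-1}g\|^2=\sum_J\|W_Jg\|^2,\qquad \Delta_k(x)=\sum_J\Big\|\Big\langle W_Jf,\bigotimes_{i\in J}e_{x_i}\Big\rangle\Big\|^2.\tag{4}$$
The inner product is taken in the variables of $J$. We call the term with $J=\{1,\dots,d\}$ the *corner term* and the others *mixed terms*. A term tends uniformly to zero when one of its variables approaches the circle, so $\gamma_k$ is attained, as in [3].

### C. The Function Classes

For $n\ge0$, let
$$\sigma_n(f)=\inf_{\deg\Theta_i\le n}\|f-(P_{\Theta_1}\otimes\dots\otimes P_{\Theta_d})f\|.$$
This is the error of best approximation by $p(z)/(q_1(z_1)\cdots q_d(z_d))$, where $p$ has degree less than $n$ in each variable, $\deg q_i\le n$, and no $q_i$ vanishes on $\overline{\mathbb D}$. Clearly $\sigma_m(f)\le E_m(f)$. Put
$$|f|_s=\sup_{n\ge0}(n+1)^s\sigma_n(f),\qquad \|f\|_s^2=\sum_{l\in\mathbb N_0^d}(1+\max_il_i)^{2s}|\hat f(l)|^2.$$
We also use $\|\cdot\|_s$ in one variable. FD with $n^d$ terms has error at most $(n+1)^{-s}\|f\|_s$, so $|f|_s\le\|f\|_s$.

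## III. Error Bound Estimations for Product AFD

**Theorem 1.** *Let $d\ge2$, $s>0$, $t\in(0,1]$ and $|f|_s<\infty$. Every run of weak Product AFD satisfies*
$$E_m(f)\le C|f|_s\Big(\frac{\log(m+1)}m\Big)^{s(2s+1)/(2s+d)},\qquad m\ge1.$$

We first show that the error is small whenever $\gamma_k$ is small. We then count the steps at which $\gamma_k$ is large.

### A. An A Posteriori Bound

Let $\mu$ be normalized area measure on $\mathbb D$, and let $d\lambda=(1-|z|^2)^{-2}d\mu$.

**Lemma 1.** *Let $\Theta$ be a Blaschke product of degree $n$, and let $\Omega=\{z\in\mathbb D:|\Theta(z)|<1/2\}$. Then $\lambda(\Omega)\le n$, and*
$$\|P_\Theta g\|^2\le64\int_\Omega|\langle g,e_z\rangle|^2d\lambda(z),\qquad g\in H^2.\tag{5}$$

*Proof.* We may assume that $n\ge1$ and that $g$ is a polynomial. For $h\in K_\Theta$, the boundary function $\tilde h=\Theta\bar z\bar h$ belongs to $K_\Theta$ and has the same norm. Let $\chi(w)=1/w$ for $|w|\ge1/2$, and $\chi(w)=4\bar w$ otherwise. This function is Lipschitz, so Stokes' formula gives
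$$\langle g,h\rangle=\frac1{2\pi i}\oint g\tilde h\,\chi(\Theta)\,dz=4\int_\Omega g\tilde h\,\overline{\Theta'}\,d\mu.$$
Every $F\in H^2$ satisfies $\int|F'|^2(1-|z|^2)d\mu\le\|F\|^2$. Since $\tilde h\Theta'=(\tilde h\Theta)'-\tilde h'\Theta$, it follows that
$$\int|\tilde h\Theta'|^2(1-|z|^2)d\mu\le4\|h\|^2.$$
The Cauchy–Schwarz inequality now proves (5).

The function $\varphi=\log\frac{1-|\Theta|^2}{1-|z|^2}$ is smooth near $\overline{\mathbb D}$. By the Schwarz–Pick lemma,
$$\partial\bar\partial\varphi=\frac1{(1-|z|^2)^2}-\frac{|\Theta'|^2}{(1-|\Theta|^2)^2}\ge0.$$
Differentiating $\varphi(1/\bar z)-\varphi(z)=2\log|z|-2\log|\Theta(z)|$ radially gives $\partial_r\varphi=|\Theta'|-1$ on the circle. Hence $\int_{\mathbb D}\partial\bar\partial\varphi\,d\mu=(n-1)/2$. Since $\Theta$ is $n$-to-one,
$$\lambda(\Omega)\le\frac{n-1}2+n\lambda\{|w|<1/2\}=\frac{n-1}2+\frac n3\le n.\qquad\blacksquare$$

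Formula (5) is an inequality between positive operators. It therefore applies to vector-valued functions, and it may be applied in several variables at once.

**Lemma 2.** *For arbitrary earlier parameters and every $n\ge0$,*
$$E_{k-1}(f)^2\le\sigma_n(f)^2+(65n)^d\gamma_k.\tag{6}$$

*Proof.* Let $\deg\Theta_i\le n$ and $R=(\bigotimes_iP_{\Theta_i})f$. Let $P_J$ act as $P_{\Theta_i}$ for $i\in J$ and as the identity elsewhere. By (4) and Lemma 1,
$$\|P_JW_Jf\|^2\le(64n)^{|J|}\gamma_k.$$
Backward shifts preserve $K_{\Theta_i}$, so $(I-P_J)W_JR=0$. Thus $\|(I-P_J)W_Jf\|\le\|W_J(f-R)\|$. Summing over $J$ gives
$$E_{k-1}(f)^2\le\|f-R\|^2+\big((1+64n)^d-1\big)\gamma_k.$$
Take the infimum over the $\Theta_i$. ∎

### B. The Energy That Becomes Visible

When a parameter is chosen in one variable, the algorithm sees only the projection of $f$ onto the TM spaces of the other variables. These projections increase with $k$. The next lemma bounds the energy that can become visible at steps where all available gains are small.

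**Lemma 3.** *Let $G\in H^2\otimes\mathcal E$ and $\gamma>0$. Let $0=\Pi_0\le\Pi_1\le\dots\le\Pi_p$ be orthogonal projections of $\mathcal E$. Let $\Theta_1,\dots,\Theta_p$ be Blaschke products of degree less than $m$ such that $\|T_{\Theta_j}\Pi_jG\|_*^2\le\gamma$. Then, with $L=\log(8+m+\|G\|^2/\gamma)$,*
$$\sum_{j=1}^p\|T_{\Theta_j}(\Pi_j-\Pi_{j-1})G\|^2\le136\,\gamma L\sum_{n\ge0}\log\Big(1+\frac{\rho_n(G)^2}{(n+1)\gamma}\Big).\tag{7}$$

*Proof.* Put $\epsilon=1/L<1/2$, $G_j=\Pi_jG$ and $H_j=G_j-G_{j-1}$.

*1) A factorization of the Szegő kernel.* For $\alpha>0$, let $\mathcal H_\alpha$ be the space with reproducing kernel
$$(1-\bar w\zeta)^{-\alpha}=\sum_l\kappa_l(\alpha)(\bar w\zeta)^l,\qquad \kappa_l(\alpha)=\frac{(\alpha)_l}{l!}.$$
We have $1-b_z(\zeta)\overline{b_z(w)}=e_z(\zeta)\overline{e_z(w)}(1-\zeta\bar w)$. Hence $h\mapsto e_z^\alpha\,(h\circ b_z)$ is unitary on $\mathcal H_\alpha$, and
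$$\big\{\sqrt{\kappa_l(\alpha)}\,e_z^\alpha b_z^l\big\}_{l\ge0}\tag{8}$$
is an orthonormal basis for every $z\in\mathbb D$.

Let $\mathcal U=\mathcal H_{1-\epsilon}$ and $\mathcal V=\mathcal H_\epsilon$. Their kernels multiply to the Szegő kernel, that is,
$$\sum_{i+l=n}\kappa_i(1-\epsilon)\kappa_l(\epsilon)=1.$$
In particular, $\|uv\|\le\|u\|_{\mathcal U}\|v\|_{\mathcal V}$. For $F\in H^2\otimes\mathcal E$, define a positive operator $Q_F$ on $\mathcal U$ by
$$\langle Q_Fu,u\rangle=\sum_l\|F[uv_l]\|^2,$$
where $(v_l)$ is any orthonormal basis of $\mathcal V$. Using the monomial bases, we obtain $\operatorname{tr}Q_F=\|F\|^2$. Orthogonality in $\mathcal E$ gives $Q_{G_j}=Q_{G_{j-1}}+Q_{H_j}\le Q_G$.

*2) A determinant bound.* Let $q_1\ge q_2\ge\cdots$ be the eigenvalues of $Q_G$, and let $\deg\Theta\le n$. The functions in $\mathcal U$ that vanish at the zeros of $\Theta$, with multiplicity, form a subspace of codimension at most $n$. On it, the quadratic forms of $Q_G$ and $Q_{G-P_\Theta G}$ agree. Taking traces and then the infimum over $\Theta$ gives
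$$\sum_{l>n}q_l\le\rho_n(G)^2,\qquad\text{so}\qquad q_{2n+2}\le q_{2n+1}\le\frac{\rho_n(G)^2}{n+1}.$$

Put $M_j=\gamma I+Q_{G_j}$. Since $-\log(1-x)\ge x$,
$$\log\frac{\det(M_j/\gamma)}{\det(M_{j-1}/\gamma)}=-\log\det\big(I-M_j^{-1/2}Q_{H_j}M_j^{-1/2}\big)\ge\operatorname{tr}(M_j^{-1}Q_{H_j}).$$
These are Fredholm determinants. Summing over $j$ gives
$$\sum_j\operatorname{tr}(M_j^{-1}Q_{H_j})\le\log\det(I+Q_G/\gamma)\le2\sum_{n\ge0}\log\Big(1+\frac{\rho_n(G)^2}{(n+1)\gamma}\Big).\tag{9}$$

*3) Test vectors in $\mathcal U$.* Fix $j$ and put $u_z=\Theta_je_z^{1-\epsilon}$. We claim that
$$\langle M_ju_z,u_z\rangle\le34\gamma,\qquad z\in\mathbb D.\tag{10}$$

Write $\Theta_j=\sum_l\alpha_lb_z^l$. The $\alpha_l$ are the Taylor coefficients of a Blaschke product of the same degree. Hence $\sum|\alpha_l|^2=1$ and $\sum(l+1)|\alpha_l|^2\le m$. Also
$$\kappa_l(1-\epsilon)^{-1}=\prod_{i=1}^l(1-\epsilon/i)^{-1}\le(e(l+1))^{2\epsilon}.$$
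By (8) and Jensen's inequality, $\|u_z\|_{\mathcal U}^2\le(em)^{2\epsilon}\le e^3$.

Next put $y_l=G_j[\Theta_je_zb_z^l]$ and $\psi(r)=\sum_lr^l\|y_l\|^2$. For $w\in\mathbb D$, the function $e_z\,(e_w\circ b_z)$ is a unimodular multiple of a normalized Szegő kernel. The hypothesis therefore gives $(1-|w|^2)\|\sum_lw^ly_l\|^2\le\gamma$. Averaging over $\arg w$, and also using $\sum\|y_l\|^2\le\|G\|^2$, we get
$$\psi(r)\le\gamma\min\{(1-r)^{-1},e^L\},\qquad0\le r<1.$$
The basis (8) of $\mathcal V$ and Euler's beta integral give
$$\langle Q_{G_j}u_z,u_z\rangle=\sum_l\kappa_l(\epsilon)\|y_l\|^2=\int_0^1\psi(r)\,\frac{\sin\pi\epsilon}{\pi}\,r^{\epsilon-1}(1-r)^{-\epsilon}dr.$$
The weight is a probability density, so $[0,1/2]$ contributes at most $2\gamma$. The rest contributes at most
$$2\epsilon\gamma\int_0^1\min\{x^{-1},e^L\}\,x^{-\epsilon}dx\le2\epsilon\gamma\Big(\frac e\epsilon+\frac e{1-\epsilon}\Big)\le4e\gamma.$$
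Since $e^3+2+4e<34$, this proves (10).

*4) Test vectors in $\mathcal V$.* Put
$$v_z(\zeta)=\sqrt\epsilon\,(1-|z|^2)^{1+\epsilon/2}(1-\bar z\zeta)^{-1-\epsilon}.$$
We have $\kappa_l(1+\epsilon)/\kappa_l(\epsilon)=(l+\epsilon)/\epsilon$. Integration in polar coordinates then gives
$$\int|\langle v,v_z\rangle_{\mathcal V}|^2d\lambda(z)=\sum_l\frac{l+\epsilon}{l+1+\epsilon}\,\frac{|\hat v(l)|^2}{\kappa_l(\epsilon)}\le\|v\|_{\mathcal V}^2.\tag{11}$$
Moreover $u_zv_z=\sqrt\epsilon\,\Theta_j\,(1-|z|^2)^{3/2}(1-\bar z\zeta)^{-2}$. For scalar $h\in H^2$, it follows that
$$\int|\langle h,u_zv_z\rangle|^2d\lambda(z)=\epsilon\sum_l\frac{l+1}{l+2}\big|\widehat{T_{\Theta_j}h}(l)\big|^2\ge\frac\epsilon2\|T_{\Theta_j}h\|^2.\tag{12}$$

Define a conjugate-linear Hilbert–Schmidt map $X:\mathcal V\to\mathcal U$ by $\langle Xv,u\rangle_{\mathcal U}=\langle h,uv\rangle$. Apply in turn (11), the Cauchy–Schwarz inequality, (10) and (12):
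$$\begin{aligned}\operatorname{tr}(M_j^{-1}Q_h)=\|M_j^{-1/2}X\|_{\rm HS}^2&\ge\int\|M_j^{-1/2}Xv_z\|^2d\lambda\\&\ge\int\frac{|\langle h,u_zv_z\rangle|^2}{\langle M_ju_z,u_z\rangle}d\lambda\ge\frac{\epsilon}{68\gamma}\|T_{\Theta_j}h\|^2.\end{aligned}$$
Sum this over the coordinates $h$ of $H_j$ in an orthonormal basis of $\mathcal E$, and then over $j$. Together with (9), this proves (7). ∎

### C. The Error Bound

Fix $m$, and put
$$L(\gamma)=\log\Big(8+m+\frac{\|f\|^2}\gamma\Big),\qquad \mathcal N(\gamma)=\sum_{n\ge0}\log\Big(1+\frac{\sigma_n(f)^2}{(n+1)\gamma}\Big).$$
Let $k_1<\dots<k_p$ be the steps $k\le m$ with $\gamma_k\le\gamma$.

Fix a variable $i$. Regard $f$ as a function of $z_i$ with values in $\mathcal E=H^2(\mathbb D^{d-1})$, so that $\rho_n(f)\le\sigma_n(f)$. Take
$$\Pi_j=\bigotimes_{l\ne i}P_{A^l_{k_j}},\qquad\Theta_j=A^i_{k_j-1}.$$
Replacing $a^i_{k_j}$ alone by $a$ gives a gain of at least $\|(\Pi_jf)[\Theta_je_a]\|^2$. Thus $\|T_{\Theta_j}\Pi_jf\|_*^2\le\gamma$, and Lemma 3 applies.

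Let $H_l=(\Pi_l-\Pi_{l-1})f$. The functions $B^i_{k_j}$ with $j\ge l$ are orthonormal and lie in $\Theta_lH^2$. By Bessel's inequality,
$$\sum_j\|(\Pi_jf)[B^i_{k_j}]\|^2=\sum_l\sum_{j\ge l}\|H_l[B^i_{k_j}]\|^2\le\sum_l\|T_{\Theta_l}H_l\|^2\le136\gamma L(\gamma)\mathcal N(\gamma).$$
Every term of $D_kf$ has index $k$ in at least one variable. Summing over $i$ therefore gives
$$\sum_j\|D_{k_j}f\|^2\le136\,d\,\gamma L(\gamma)\mathcal N(\gamma).$$
By (3), at most $272\,d\,t^{-2}L(\gamma)\mathcal N(\gamma)$ steps $k\le m$ satisfy $\gamma/2<\gamma_k\le\gamma$. Applying this to $2\gamma,4\gamma,\dots$ yields
$$\#\{k\le m:\gamma_k>\gamma\}\le272\,d\,t^{-2}L(\gamma)\sum_{j\ge1}\mathcal N(2^j\gamma).\tag{13}$$
If the right side is less than $m$, then some $k\le m$ has $\gamma_k\le\gamma$. In that case Lemma 2 gives
$$E_m(f)^2\le\inf_{n\ge0}\big\{\sigma_n(f)^2+(65n)^d\gamma\big\}.\tag{14}$$
So far no decay of $\sigma_n(f)$ has been assumed.

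*Proof of Theorem 1.* Normalize $|f|_s=1$. Then
$$\mathcal N(\gamma)\le\int_0^\infty\log(1+x^{-2s-1}/\gamma)\,dx=C\gamma^{-1/(2s+1)}.$$
Take $\gamma=(C_1\log(m+1)/m)^{2s+1}$ with $C_1\ge2$. Then $L(\gamma)\le C\log(m+1)$, and the right side of (13) is at most $Cm/C_1$, with $C$ independent of $C_1$. Fix $C_1>C$. Choosing $n=\lfloor\gamma^{-1/(2s+d)}\rfloor$ in (14) gives $E_m(f)^2\le C\gamma^{2s/(2s+d)}$, as required. ∎

## IV. Examples of Slow Convergence

In this section $t=1$, and $\beta$ is the exponent in (2).

**Theorem 2.** *Let $d\ge2$ and $s>0$.*

*(a) For every $m\ge2$ there is $f$ with $\|f\|_s\le1$ whose first $m$ selections are unique and for which $E_m(f)\ge cm^{-\beta}$.*

*(b) For every positive sequence $\varepsilon_m\to0$ there is a single $f$ with $\|f\|_s\le1$ whose selections are all unique and for which $E_m(f)\ge\varepsilon_mm^{-\beta}$ for infinitely many $m$.*

### A. Prescribing the Selections

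For $h\in H^2(\mathbb D^d)$, let $\Lambda(h)=\sup_x|\langle h,e_{x_1}\otimes\dots\otimes e_{x_d}\rangle|$. Given a sequence $(a_k)$, put $\pi_k(x)=\prod_i|\langle e_{a_k},e_{x_i}\rangle|$. Then $\pi_k(x)\le1$, with equality only at $x=(a_k,\dots,a_k)$.

**Lemma 4.** *Let $d\ge2$ and $a_1,\dots,a_m\in\mathbb D$. Suppose $c_1>\dots>c_m>c_{m+1}\ge\Lambda(h)$ and $|\omega_k|=1$. Put*
$$f=\sum_{k=1}^mc_k\omega_kB_k^{\otimes d}+A_m^{\otimes d}h.$$
*Then, for $k\le m$ and $x\in\mathbb D^d$,*
$$\Big|\Big\langle f,\bigotimes_iA_{k-1}e_{x_i}\Big\rangle\Big|\le c_k-(c_k-c_{k+1})(1-\pi_k(x)).\tag{15}$$
*Product AFD necessarily selects $(a_k,\dots,a_k)$ at each step $k\le m$, and $E_m(f)=\|h\|$.*

*Proof.* Put $p_j(a)=|\langle B_j,A_{k-1}e_a\rangle|$ for $k\le j\le m$, and $p_{m+1}=|A_m/A_{k-1}|$. For $j\le m$ we have $p_j^2=|A_{j-1}/A_{k-1}|^2(1-|b_{a_j}|^2)$. Hence $\sum_{j=k}^{m+1}p_j^2=1$.

The left side of (15) is at most $\sum_{j=k}^{m+1}c_j\prod_ip_j(x_i)$. Since $d\ge2$,
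$$\sum_j\prod_ip_j(x_i)\le\sum_jp_j(x_1)p_j(x_2)\le1.$$
The product with $j=k$ is $\pi_k(x)$, which proves (15).

Suppose the first $k-1$ selections are as stated. Then all mixed terms in (4) vanish, and the left side of (15) equals $\Delta_k(x)^{1/2}$. Its value is $c_k$ at $(a_k,\dots,a_k)$ and smaller elsewhere. Induction completes the proof. ∎

### B. An Example for Each Number of Steps

*Proof of Theorem 2(a).* Take $a_k=(1-1/m)e^{ik/m}$ for $1\le k\le m$, and let $R=1+1/(2m)$. We use the identity
$$|b_a(z)|^2=1+\frac{(|z|^2-1)(1-|a|^2)}{|1-\bar az|^2}.\tag{16}$$
For $z=Re^{i\vartheta}$,
$$|1-\bar a_kz|^2\ge(2m)^{-2}+2\sin^2\big((\vartheta-k/m)/2\big).$$
The fractions in (16) therefore have a bounded sum over $k$, and $|A_k|\le C$ on $|z|\le R$. Also $\|e_{a_k}(R\,\cdot)\|\le C$. Consequently $\sum_lR^{2l}|\hat B_k(l)|^2\le C$. Together with Cauchy's estimates, these bounds give
$$\|B_k\|_s\le Cm^s,\qquad|A_m^{(q)}|\le C_qm^q\ \text{ on the circle}.\tag{17}$$
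On a fixed neighbourhood of the arc $I=\{e^{i\vartheta}:2\le\vartheta\le4\}$, formula (16) gives $|b_{a_k}|^2\le1+C/m$. Hence $|A_m^{(q)}|\le C_q$ on $I$.

Fix a nonzero smooth function $\chi\ge0$ on the circle, supported in $I$. Put
$$n=\big\lceil m^{(2s+1)/(2s+d)}\big\rceil,\qquad u(z)=\sum_{|l|\le n}\hat\chi(l)z^{2n+l}.$$
Then $c\le\|u\|\le C$. Also $|u(z)|\le C|z|^n$, so $\|u\|_*\le Cn^{-1/2}$.

On the circle, $u-z^{2n}\chi$ and each of its derivatives decay faster than every power of $n$. Since $m\le n^d$, the two derivative bounds for $A_m$ give $\|A_mu\|_q\le C_qn^q$ for every integer $q\ge0$. By Hölder's inequality, $\|A_mu\|_s\le Cn^s$.

Choose $\tau=cn^{-s}$ with $c$ so small that
$$\Lambda(\tau u^{\otimes d})=\tau\|u\|_*^d\le n^{-s-d/2}\le m^{-s-1/2}.$$
Choose $2m^{-s-1/2}\ge c_1>\dots>c_m>m^{-s-1/2}$, and set
$$f=\sum_{k=1}^mc_kB_k^{\otimes d}+\tau A_m^{\otimes d}u^{\otimes d}.\tag{18}$$
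By orthogonality in the remaining variables,
$$\Big\|\sum_kc_kB_k^{\otimes d}\Big\|_s^2\le d\sum_kc_k^2\|B_k\|_s^2.\tag{19}$$
This is bounded, by (17). The last term of (18) has squared Sobolev norm at most $d\tau^2\|A_mu\|_s^2\|u\|^{2d-2}\le C$. Thus $\|f\|_s\le C$, while Lemma 4 gives
$$E_m(f)=\tau\|u\|^d\ge cn^{-s}\ge cm^{-\beta}.$$
Dividing $f$ by a constant completes the proof. ∎

### C. A Single Function

To place infinitely many examples one after another, we modify each so that the algorithm finishes it exactly.

Let $\Theta=b_{a_1}\cdots b_{a_N}$. Call $g\in K_\Theta^{\otimes d}$ *stably terminating* if there is $\delta>0$ with the following property. Whenever $\|h\|\le\delta$, the first $N$ selections for $g+\Theta^{\otimes d}h$ are necessarily $(a_k,\dots,a_k)$, $k=1,\dots,N$. Since $K_{\Theta A}=K_\Theta\oplus\Theta K_A$, the subsequent steps are then exactly those of Product AFD for $h$.

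**Lemma 5.** *Let $u$ be a polynomial. There is $\varrho<1$, depending only on its degree, with the following property. For all $s,p,\eta>0$ there are $a_1,\dots,a_N$ with $|a_k|\le\varrho$, and $w\in K_{A_N}$ with $\|w-u\|_s\le\eta$, such that*
$$|\langle w,A_{k-1}e_x\rangle|^2\le|\langle w,B_k\rangle|^2+\eta k^{-p}|b_{a_k}(x)|^2\qquad(k\le N,\ x\in\mathbb D).\tag{20}$$

*Proof.* Assume $\|u\|\le1$ and $u\in K_{z^\nu}$. Every backward shift $g$ of $u$ lies in $K_{z^\nu}$. Lemma 1 gives $\|g\|_*^2\ge\|g\|^2/(64\nu)$, whereas $|\langle g,e_a\rangle|^2\le\nu(1-|a|^2)\|g\|^2$. Hence a maximizer $a$ of $|\langle g,e_a\rangle|$ satisfies $1-|a|^2\ge1/(64\nu^2)$. If $g=0$, we take $a=0$. This defines $\varrho$.

The first-order condition at a maximizer is $g-\langle g,e_a\rangle e_a\in b_a^2H^2$; see [6, Lemma 1]. Also, (16) on a circle of radius $1+c_\varrho/k$ shows that parameters bounded by $\varrho$ satisfy
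$$\|B_k\|_s\le C_\varrho k^s.\tag{21}$$

Put $\theta=(1-1/(64\nu))^{1/4}$. Choose $K$ such that $27\theta^{2k}\le\eta k^{-p}$ for $k>K$. Make $K$ maximal selections for $u$. After that, alternate a maximal selection with a repetition of the same point. At least half of the steps are maximal, so $\|T_{A_{k-1}}u\|\le2\theta^k$.

By (21), $u=\sum_k\alpha_kB_k$ converges in $\|\cdot\|_s$. By the first-order condition, $\alpha_k=0$ at the repetitions. Beyond $K$, only indices in $\mathcal I=\{K+1,K+3,\dots\}$ can therefore contribute.

The space $K_{A_K^2}$ is finite-dimensional. Choose a finite $\mathcal I_0\subset\mathcal I$ such that $\{P_{A_K^2}B_k\}_{k\in\mathcal I_0}$ is a basis of the span of $\{P_{A_K^2}B_k\}_{k\in\mathcal I}$. For large $N$ with $N-K$ even, put $r_N=\sum_{k>N}\alpha_kB_k$. There is a unique $r_N'\in\operatorname{span}\{B_k:k\in\mathcal I_0\}$ with the same projection as $r_N$. Both tend to zero in $\|\cdot\|_s$. Set
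$$w=u-r_N+r_N'.$$
Then $w\in K_{A_N}$ and $w-u\in A_K^2H^2$.

For $k\le K$, we have $\langle w,B_k\rangle=\alpha_k$. Maximality gives
$$|\langle w,A_{k-1}e_x\rangle|\le|\alpha_k|+\|w-u\|\,|b_{a_k}(x)|^2,$$
which implies (20) when $N$ is large.

For $K<k\le N$, put $g=T_{A_{k-1}}w$. If $N$ is large, then $\|g\|\le3\theta^k$ for all these $k$. The coefficients of $w$ vanish at the repetitions. Thus $g$ has the form $\langle w,B_k\rangle e_{a_k}+b_{a_k}^2h$ or $b_{a_k}h$, with $\|h\|\le\|g\|$. In both cases
$$|\langle g,e_x\rangle|^2\le|\langle w,B_k\rangle|^2+3\|g\|^2|b_{a_k}(x)|^2.$$
The choice of $K$ gives (20). ∎

**Lemma 6.** *Let $d\ge2$, $s>0$, and let $u$ be a polynomial. Then $u^{\otimes d}$ is a limit in $\|\cdot\|_s$ of stably terminating functions.*

*Proof.* Here constants may also depend on $u$. Fix a small $\epsilon>0$, and apply Lemma 5 with $p=2s+3$ and $\eta$ much smaller than $\epsilon^2$. Put $\alpha_k=\langle w,B_k\rangle$ and $c_k=\epsilon k^{-s-1}$. Choose $|\omega_k|=1$ with $\alpha_k^d=\omega_k|\alpha_k|^d$, and let
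$$g=w^{\otimes d}+\sum_{k=1}^Nc_k\omega_kB_k^{\otimes d}.$$
As in (19), the bound (21) gives $\|g-u^{\otimes d}\|_s\le C\epsilon$.

Consider $g+A_N^{\otimes d}h$ with $\|h\|\le c_{N+1}$. Suppose that its first $k-1$ selections are as required. Write $\Delta_k(x)=Y(x)+Z(x)^2$, where $Z\ge0$, $Z^2$ is the corner term, and $Y$ is the sum of the mixed terms. Let $Y_0$ and $Z_0$ be the values at $(a_k,\dots,a_k)$. Then $Z_0=|\alpha_k|^d+c_k$.

Only $w^{\otimes d}$ contributes to $Y$. Thus $Y$ is a polynomial with bounded nonnegative coefficients in the quantities $y_i=|\langle w,A_{k-1}e_{x_i}\rangle|^2$. Put $\xi=1-\pi_k(x)$. Since $|b_{a_k}(x_i)|^2\le2\xi$, formula (20) gives $y_i\le|\alpha_k|^2+2\eta k^{-p}\xi$. Using $d\ge2$, we obtain
$$Y(x)\le Y_0+C\eta k^{-p}\xi,\qquad\prod_iy_i^{1/2}\le|\alpha_k|^d+C\eta k^{-p}\xi.$$

Apply (15) to the rest of the corner term, noting that $c_k-c_{k+1}\ge\epsilon k^{-s-2}/2$. For small $\eta$, this gives $Z(x)\le Z_0-\epsilon k^{-s-2}\xi/4$. Since $Z(x)^2\le Z_0Z(x)$ and $Z_0\ge c_k$,
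$$\Delta_k(x)\le Y_0+Z_0^2-(\epsilon^2/4-C\eta)k^{-p}\xi.$$
Hence $(a_k,\dots,a_k)$ is the only maximizer. ∎

*Proof of Theorem 2(b).* Multiplication by a fixed $A^{\otimes d}$ is bounded in $\|\cdot\|_s$. In (18), replace $u^{\otimes d}$ by a sufficiently close function from Lemma 6. The inequality $\Lambda(\tau u^{\otimes d})<c_m$ is strict, so Lemma 4 still applies, also after a further small perturbation. After normalization, we obtain stably terminating functions $F_m$ with
$$\|F_m\|_s\le1,\qquad E_m(F_m)\ge c_0m^{-\beta},$$
where $c_0=c_0(s,d)>0$.

We choose $\theta_j>0$ and $m_j$ recursively. Let $\Theta_j$ and $\delta_j$ be the Blaschke product and tolerance belonging to $F_{m_j}$. Put $\Psi_j=\Theta_1\cdots\Theta_{j-1}$ and $N_j=\deg\Psi_j$.

First take $\theta_j$ so small that $\theta_j\le2^{-j}\theta_i\delta_i$ for all $i<j$, and that multiplication by $\theta_j\Psi_j^{\otimes d}$ has norm at most $2^{-j}$ in $\|\cdot\|_s$. Then take $m_j$ so large that $\varepsilon_{N_j+m_j}\le c_0\theta_j$. The function
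$$f=\sum_{j\ge1}\theta_j\Psi_j^{\otimes d}F_{m_j}$$
satisfies $\|f\|_s\le1$.

By induction, all its selections are forced. After $N_j$ steps, the algorithm continues as it would for $\theta_j(F_{m_j}+\Theta_j^{\otimes d}h_j)$, where $\|h_j\|\le\delta_j$. The second summand is orthogonal to $K_{\Theta_j}^{\otimes d}$. Therefore
$$E_{N_j+m_j}(f)\ge c_0\theta_jm_j^{-\beta}\ge\varepsilon_{N_j+m_j}(N_j+m_j)^{-\beta}.\qquad\blacksquare$$

## V. A Marginal Selection Principle

The examples suggest judging each parameter against the whole function. Let $f^{(i)}$ denote $f$ regarded as a function of $z_i$ with values in $H^2(\mathbb D^{d-1})$.

**Algorithm 1** (Product AFD with marginal selection). Given $f$, $m$ and $t\in(0,1]$:

1. For each $i\le d$ and $k=1,\dots,m$, choose $a_k^i$ so that
$$\|f^{(i)}[B_k^i]\|\ge t\sup_{a\in\mathbb D}\|f^{(i)}[A_{k-1}^ie_a]\|.\tag{22}$$
2. Return $S_mf$.

In each variable this is the vector-valued selection of Qian's stochastic AFD [12]. The projections are combined as in the truncated multilinear singular value decomposition [13]. A step requires $d$ searches over $\mathbb D$ instead of one search over $\mathbb D^d$.

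**Theorem 3.** *Let $s>0$, $t\in(0,1]$ and $|f|_s<\infty$. Every run of Algorithm 1 satisfies $\|f-S_mf\|\le C|f|_sm^{-s}$ for $m\ge1$.*

*Proof.* Normalize $|f|_s=1$. Fix $i$ and put $U_k=\|T_{A_k^i}f^{(i)}\|^2$. Backward shifts are commuting contractions, so $\rho_n(T_Af^{(i)})\le\sigma_n(f)$. For $n\ge1$, Lemma 1 and (22) give
$$U_{k-1}\le\sigma_n(f)^2+64\,n\,t^{-2}(U_{k-1}-U_k).$$
Iterating, we obtain
$$U_{2k}\le\sigma_n(f)^2+e^{-t^2k/(64n)}U_k.$$
Take $n=\lfloor t^2k/(64(2s+1))\rfloor$. Then
$$U_{2k}\le Ck^{-2s}+2^{-2s-1}U_k,$$
which is also trivially true if $n=0$. It follows that $4^{js}U_{2^j}\le C$. By monotonicity, $U_m\le Cm^{-2s}$. Finally, $\|f-S_mf\|^2$ is at most the sum of these quantities over the $d$ variables. ∎

In [1], Product AFD did best on a tensor product signal, and the authors suggested that its structure might be the reason. The following result supports that suggestion.

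**Corollary 1.** *If $f$ is a finite sum of products of functions in $H^2(\mathbb D)$ and $|f|_s<\infty$, then Product AFD with $t=1$ has $E_m(f)=O(m^{-s})$. The constant may depend on $f$ and on the run.*

*Proof.* Since $\sum\gamma_k\le\|f\|^2$, Lemma 2 gives $E_k(f)\to0$. Fix $i$, and let $\Pi_k=\bigotimes_{l\ne i}P_{A_k^l}$. Then $\Pi_kf^{(i)}\to f^{(i)}$. The space $\{f^{(i)}[u]:u\in H^2\}$ is finite-dimensional, so $\|\Pi_ky\|\ge\|y\|/2$ on it for all large $k$.

With the other coordinates fixed, $a_k^i$ maximizes $\|\Pi_kf^{(i)}[A_{k-1}^ie_a]\|$. Hence (22) holds with $t=1/2$ for all large $k$, and the proof of Theorem 3 applies. ∎

## VI. Conclusion

For $d\ge2$ and $s>0$, the worst-case exponent of Product AFD is $s(2s+1)/(2s+d)$. It is the same on the Hardy–Sobolev ball of order $s$ and on the larger class defined by rational approximation with separable denominators. Joint maximal selection can thus be slower than the Fourier series by a power of $m$, along a subsequence, for a fixed Sobolev function. Marginal selection attains the exponent $s$ with the same kind of expansion.

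The two sides of (2) differ by the factor $(\log m)^\beta$. It enters only through Lemma 3, and we do not know whether it can be removed. Our results do not determine the corresponding exponent for Pre-OGA on the product Szegő dictionary.

## References

[1] Y. Gao, T. Qian, V. Temlyakov and L.-F. Cao, "Aspects of 2D-adaptive Fourier decompositions," arXiv:1710.09277, 2017.

[2] T. Qian and Y.-B. Wang, "Adaptive Fourier series—a variation of greedy algorithm," *Adv. Comput. Math.*, vol. 34, pp. 279–293, 2011.

[3] T. Qian, "Two-dimensional adaptive Fourier decomposition," *Math. Methods Appl. Sci.*, vol. 39, pp. 2431–2448, 2016.

[4] R. A. DeVore and V. N. Temlyakov, "Some remarks on greedy algorithms," *Adv. Comput. Math.*, vol. 5, pp. 173–187, 1996.

[5] T. Qian and Y. Wang, "Remarks on adaptive Fourier decomposition," *Int. J. Wavelets Multiresolut. Inf. Process.*, vol. 11, 1350007, 2013.

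[6] T. Qian, Y. Wu, W. Qu and Y. Wang, "Selecting the optimal parameters results in double interpolation: Double AFD," arXiv:2604.23358, 2026.

[7] J. W. Siegel and J. Xu, "Optimal convergence rates for the orthogonal greedy algorithm," arXiv:2106.15000, 2021.

[8] A. A. Pekarskii, "Inequalities of Bernstein type for derivatives of rational functions, and inverse theorems of rational approximation," *Math. USSR-Sb.*, vol. 52, 1985.

[9] E. Dyn'kin, "Inequalities for rational functions," *J. Approx. Theory*, vol. 91, 1997.

[10] V. V. Peller, *Hankel Operators and Their Applications*. Springer, 2003.

[11] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, pp. 154–166, 1982.

[12] T. Qian, "Sparse representations of random signals," *Math. Methods Appl. Sci.*, vol. 45, 2022.

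[13] L. De Lathauwer, B. De Moor and J. Vandewalle, "A multilinear singular value decomposition," *SIAM J. Matrix Anal. Appl.*, vol. 21, pp. 1253–1278, 2000.
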